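# NONLINEAR PERTURBATIONS OF NORMED CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We extend Robinson's bound for the inverse of a perturbed convex process to perturbations that need be neither convex, Lipschitzian, nor compact. Let $T$ be a closed convex process from one Banach space onto another, and let $\tau=\|T^{-1}\|$. Let $f$ be a continuous mapping with $\|f(x)\|\le\delta\|x\|$ that multiplies the Hausdorff measure of noncompactness by at most $k$. Suppose that $\tau k\le 0.27846\ldots$ and $c\tau\delta<1$, where $c$ is an explicit function of $\tau k$ with values between $1$ and $2.03$. Then $T-f$ is onto, and its inverse has norm at most $\tau/(1-c\tau\delta)$. In the class of all Banach spaces both conditions and the bound are best possible, even for linear $T$. The general theorem allows set-valued perturbations with compact convex values, as well as additional convex and Lipschitzian terms. It also allows $T$ not to be onto, provided that the nonconvex terms take values in a complete subspace of its range.

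**1. Introduction.** Convex processes, which are due to Rockafellar [23], are the set-valued counterparts of linear operators. A mapping $T$ from a real normed space $X$ to the subsets of another such space $Y$ is a *convex process* if its graph $\{(x,y)\mid y\in Tx\}$ is a convex cone containing the origin, and it is *closed* if this cone is closed. The projections of the graph are $\operatorname{dom}T$ and $\operatorname{range}T$, and $T^{-1}y:=\{x\mid y\in Tx\}$. Writing $d$ for the distance from a point to a set, one puts

$$\|T\|:=\sup\{d(0,Tx)\mid x\in\operatorname{dom}T,\ \|x\|\le1\}$$

and calls $T$ *normed* when this number is finite.

Robinson proved that a closed convex process from a Banach space onto a Banach space has a normed inverse [20, Theorems 1 and 2]. He then considered convex processes $T$ and $\Delta$ from a Banach space into a normed space, with $K:=\operatorname{dom}T$, $R:=\operatorname{range}T$ and $\tau:=\|T^{-1}\|$, under the following hypothesis.

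(R) *$T$, $T^{-1}$ and $\Delta$ are normed, $\tau\|\Delta\|<1$, $K\subset\operatorname{dom}\Delta$, $\Delta(K)\subset R$, and the sets $K$ and $(T-\Delta)x$, $x\in K$, are closed.*

His perturbation theorem [20, Theorem 5] states that (R) implies $R\subset\operatorname{range}(T-\Delta)$ and

$$d(0,(T-\Delta)^{-1}y)\le\frac{\tau\|y\|}{1-\tau\|\Delta\|}\qquad(y\in R).\tag{1}$$

For closed surjective $T$, Lewis [19] showed that the radius $1/\tau$ cannot be enlarged. The class of perturbations can be enlarged, and this has been done in two ways. The Lyusternik–Graves–Milyutin theorem admits Lipschitzian perturbations, with the Lipschitz constant in place of $\|\Delta\|$ (see [8], [14]). Compact perturbations can be treated by combining a continuous right inverse [16] with Schauder's theorem. Results of this second kind are given in [10] and [11] for linear surjections, and in [2] for regular nonlinear mappings.

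In fixed point theory the theorem of Darbo and Sadovskii ([6], [24]) unites these two cases. It requires only that a continuous mapping multiply a measure of noncompactness by at most a factor $k<1$. Its known extensions use information that $\tau$ does not supply. Väth's coincidence theorem (see [5, Theorem 3.10]) needs a lower bound for the noncompactness of images under the unperturbed mapping, which for a linear operator forces a finite-dimensional kernel. Gel'man [12] allows any closed linear surjection, but the perturbation must be condensing relative to that operator. One can also compose the perturbation with a Lipschitzian right inverse, but a linear surjection onto a separable space has such an inverse only if its kernel is complemented [13].

Does (1), then, have an analogue for an arbitrary closed surjective process and an arbitrary perturbation of Darbo's type? If so, is $\tau k<1$ the right condition, and what becomes of the bound?

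We show that an analogue exists, but that $\tau k<1$ is not sufficient. Let $T$ be a closed convex process from a Banach space onto a Banach space. Let $f$ be continuous, with factor $k$ for the Hausdorff measure of noncompactness and with $\|f(x)\|\le\delta\|x\|$. A special case of our main result, Theorem 2, is that

$$d(0,(T-f)^{-1}y)\le\frac{\tau\|y\|}{1-c(\tau k)\,\tau\delta}\qquad\text{if }\ \tau k\le\kappa\ \text{ and }\ c(\tau k)\,\tau\delta<1,\tag{2}$$

where $\kappa=0.27846\ldots$ and $c$ are defined below. The full theorem has (1) as another special case. Theorem 3 exhibits a single linear surjection for which neither the conditions nor the bound in (2) can be improved.

It remains to fix some terms. Throughout, $X$ is a Banach space, $Y$ is a normed space, and $Z$ is a complete linear subspace of $Y$. For a set $\Omega$ we put $|\Omega|:=\sup\{\|x\|\mid x\in\Omega\}$. If $\Omega$ is a bounded subset of $X$ or of $Z$, its *Hausdorff measure of noncompactness* $\chi(\Omega)$ is the infimum of those $\rho$ for which finitely many balls of radius $\rho$ in that space cover $\Omega$.

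A set-valued mapping $F$ from $D\subset X$ into $Z$ will be called *$k$-set-Lipschitzian* if it is upper semicontinuous, has nonempty compact convex values, and carries each bounded $\Omega\subset D$ to a bounded set with

$$\chi(F(\Omega))\le k\,\chi(\Omega).$$

An example is $f(x)=\psi(x)Bx$, where $B:X\to Z$ is linear with $\|B\|\le k$, and $\psi$ is any continuous function with values in $[-1,1]$. If $B$ is not compact, this need not be the sum of a Lipschitzian and a compact mapping. To see this, take a bounded sequence $x_n$ with $Bx_n$ separated and points $x_n'\ne x_n$ with $x_n'-x_n\to0$, and arrange that $\psi(x_n)=1$ and $\psi(x_n')=0$.

The function $\lambda/(1+e^\lambda)$ increases on an interval $[0,\lambda^*]$ and decreases thereafter. Its maximum is our constant $\kappa$, and differentiation gives $\kappa=e^{-\lambda^*}=\lambda^*-1$. For $0\le\theta\le\kappa$ we define $\lambda=\lambda(\theta)\in[0,\lambda^*]$ and $c=c(\theta)$ by

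$$\lambda=\theta(1+e^\lambda),\qquad c:=\int_0^1e^{\lambda t}\,dt.\tag{3}$$

Thus $c$ increases continuously from $c(0)=1$ to $c(\kappa)=2.026\ldots$. We shall use the facts that $\theta c=(e^\lambda-1)/(e^\lambda+1)<1$, and that $\theta e^\lambda$ increases strictly to $1$ as $\theta\uparrow\kappa$.

**2. Continuous solutions on compact sets.** In this section we solve an inclusion with a Lipschitzian term so that the solution depends continuously on a parameter in a compact space. The argument is the classical iteration of Lyusternik and Graves, carried out with partitions of unity.

Since (R) makes no assumption that a graph is closed, we work with a weaker property, of the kind studied by Jameson [15]. Call $T$ *series closed* if $\sum y_j\in T(\sum x_j)$ whenever $y_j\in Tx_j$ and both series converge. Every closed convex process is series closed.

A normed convex process with closed domain and closed values is also series closed. Indeed, the tails $x^n:=\sum_{j>n}x_j$ lie in its domain and tend to zero, so there are $y^n\in Tx^n$ with $y^n\to0$. The points $y^n+\sum_{j\le n}y_j$ belong to the closed set $T(\sum x_j)$, and hence so does their limit $\sum y_j$.

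The following hypothesis will be used here and in §4.

(H) *$T$ is a series closed convex process from $X$ into $Y$, and $Z\subset\operatorname{range}T$. The numbers $\tau,\ell\ge0$ satisfy $\tau\ell<1$, and $d(0,T^{-1}z)\le\tau\|z\|$ for all $z\in Z$.*

Under (H) we write

$$\sigma:=\frac{\tau}{1-\tau\ell},\qquad K:=\operatorname{dom}T,\qquad K_r:=\{x\in K\mid\|x\|\le r\}.$$

**Lemma 1.** *Assume* (H), *and let $g:K_r\to Z$ be Lipschitzian with constant $\ell$. Let $P$ be a nonempty compact metric space, and let $x:P\to K$ and $z:P\to Z$ be continuous. If $\rho>\sigma\|z\|_\infty$ and $\|x\|_\infty+\rho\le r$, then there is a continuous $h:P\to K$ with $\|h\|_\infty\le\rho$ and*

$$z(p)+g(x(p)+h(p))-g(x(p))\in Th(p)\qquad(p\in P).$$

**Proof.** Choose $t>\tau$, $L>\ell$ and $m>\|z\|_\infty$ with $tL<1$ and $tm/(1-tL)\le\rho$. Put $m_n:=(tL)^nm$, $x_0:=x$ and $z_0:=z$.

Suppose that $x_n:P\to K$ and $z_n:P\to Z$ are continuous, with $\|x_n-x\|_\infty\le t\sum_{j<n}m_j$ and $\|z_n\|_\infty\le m_n$. Take a finite partition of unity $\{\phi_i\}$ on $P$ and points $p_i\in P$ such that

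$$\|z_n(p)-z_n(p_i)\|\le(L-\ell)tm_n\quad\text{whenever }\phi_i(p)>0.$$

Choose $a_i\in T^{-1}z_n(p_i)$ with $\|a_i\|\le tm_n$, and set

$$h_n:=\sum_i\phi_ia_i,\qquad w_n:=\sum_i\phi_iz_n(p_i).$$

By convexity, $w_n(p)\in Th_n(p)$. The function $x_{n+1}:=x_n+h_n$ takes values in $K_r$, and

$$z_{n+1}:=z_n-w_n+g(x_{n+1})-g(x_n)$$

has norm at most $(L-\ell)tm_n+\ell tm_n=m_{n+1}$. The induction can therefore continue.

The series $h:=\sum h_n$ and $w:=\sum w_n$ converge uniformly in $X$ and $Z$, and $\|h\|_\infty\le\rho$. As $T$ is series closed, $w(p)\in Th(p)$. In particular, $h(p)\in K$. Finally,

$$\sum_{j<n}w_j=z-z_n+g(x_n)-g(x)\longrightarrow z+g(x+h)-g(x),$$

which proves the lemma.

**3. A delay equation.** Both the positive results and the counterexample rest on one scalar equation, whose properties we collect here.

**Lemma 2.** *Let $0<\theta\le\kappa$ and $\epsilon\ge0$. There is a positive function $\beta$ on $[-1,\infty)$ that equals $1$ on $[-1,0)$ and, on $[0,\infty)$, is continuous and decreases strictly from $\beta(0)=\theta c+\epsilon$ to zero. For $u\ge0$ it satisfies*

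$$e^{\lambda u}\beta(u)=\theta e^\lambda\int_{u-1}^ue^{\lambda s}\beta(s)\,ds+\epsilon e^{-u},\tag{4}$$

$$\beta(u)=\theta\int_u^\infty[\beta(s)+\beta(s-1)]\,ds+\frac{\epsilon}{1+\lambda}e^{-(1+\lambda)u}.\tag{5}$$

**Proof.** Starting from the prescribed values on $[-1,0]$, solve the linear equation

$$\beta'(u)=-\theta[\beta(u)+\beta(u-1)]-\epsilon e^{-(1+\lambda)u}\tag{6}$$

successively on the intervals $(n,n+1)$, keeping $\beta$ continuous on $[0,\infty)$. The difference of the two sides of (4) vanishes at $u=0$. For nonintegral $u>0$ its derivative is

$$e^{\lambda u}\beta(u)\,[\lambda-\theta(1+e^\lambda)]=0.$$

This proves (4). At a first zero of $\beta$ the right side of (4) would be positive, so $\beta>0$ everywhere. Now (6) gives $\beta'<-\theta\beta$, and hence $\beta$ decreases strictly to zero. Integrating (6) from $u$ to $\infty$ yields (5).

The second lemma will be needed only in §5.

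**Lemma 3.** *Let $0<\theta<\kappa$. There is a continuous nonincreasing function $w$ on $(0,1]$, with $w(1)=1$, such that*

$$e^\lambda\int_{s'}^sw(t)\,dt\le(s+s')\,w(s')\qquad(0<s'\le s\le1)\tag{7}$$

*and*

$$W:=\int_0^1[w(t)-1]\,dt=\frac{\theta(e^\lambda-c)}{1-\theta e^\lambda}.\tag{8}$$

**Proof.** Take $\epsilon=0$ in Lemma 2, so that $\beta(0)=\theta c<1$, and put $v(u):=e^{\lambda u}\beta(u)$. Define $w(\beta(u)):=e^{\lambda u}$ for $u\ge0$, and $w:=1$ on $[\theta c,1]$. Then

$$\int_{\beta(u)}^1w(t)\,dt=1-v(u)+\lambda\int_0^uv(s)\,ds\qquad(u\ge-1).\tag{9}$$

For $u\ge0$ this follows by substitution and integration by parts. For $u<0$ both sides vanish.

Integrating (4) over $[0,N]$, we find that

$$\int_0^Nv\le\theta e^\lambda\left[\int_{-1}^0(1+s)e^{\lambda s}\,ds+\int_0^Nv\right]=\frac{\theta(e^\lambda-c)}{\lambda}+\theta e^\lambda\int_0^Nv.$$

Since $\theta e^\lambda<1$, the function $v$ is integrable, and so $v(u)\to0$ by (4). For $N=\infty$ the displayed inequality is an equality. Letting $u\to\infty$ in (9) now gives $W=\lambda\int_0^\infty v$, and (8) follows.

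If $s'\ge\theta c$, then (7) reads $(e^\lambda-1)s\le(e^\lambda+1)s'$. This is true because $\theta c=(e^\lambda-1)/(e^\lambda+1)$.

Otherwise $s'=\beta(u)$ for some $u>0$. The right side of (7) minus the left side has derivative $e^{\lambda u}-e^\lambda w(s)$ with respect to $s$. This derivative is nonpositive for $s<\beta(u-1)$ and nonnegative for $\beta(u-1)<s\le1$. It therefore suffices to check (7) at $s=\beta(u-1)$. There (9), (4) and (3) give

$$\begin{aligned}e^\lambda\int_{\beta(u)}^{\beta(u-1)}w&=e^\lambda\left[v(u-1)-v(u)+\lambda\int_{u-1}^uv\right]\\&=e^\lambda v(u-1)+\left(\frac\lambda\theta-e^\lambda\right)v(u)=e^{\lambda u}[\beta(u-1)+\beta(u)].\end{aligned}$$

Thus (7) holds with equality at that point, and the lemma is proved.

**4. Nonlinear perturbation of a convex process.** We first prove an existence theorem on a ball, and then deduce from it the extension of (1).

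Darbo's argument shrinks an invariant set until it becomes compact. The difficulty here is that preimages under $T$ must be chosen, and choices that are efficient at different scales need not be close to each other. We approximate the right-hand side by points of a sequence of polytopes, form a moving average of the approximations, and lift the increments of that average. Each polytope is chosen only after the preceding increments have been lifted.

Passing from approximations to a sum of increments is the idea of the fundamental lemma of interpolation theory [4, §3.3]. The moving average corresponds to the random shift used in the linear search problem ([3], [17]).

**Theorem 1.** *Assume* (H). *Let $g:K_r\to Z$ be Lipschitzian with constant $\ell$, with $g(0)=0$. Let $F$ be a $k$-set-Lipschitzian mapping from $K_r$ into $Z$, with $|Fx|\le M$ for all $x\in K_r$. If*

$$\sigma k\le\kappa\qquad\text{and}\qquad c(\sigma k)\,\sigma M<r,$$

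*then $0\in Tx-g(x)-Fx$ for some $x\in K_r$.*

**Proof.** If $\sigma k=0$, we can increase $\tau$ and $k$ slightly without violating the hypotheses, since $c$ is continuous. We may therefore suppose that $\theta:=\sigma k>0$, and likewise that $M>0$.

*Choice of constants.* Take $\epsilon>0$ with $M(\theta c+\epsilon)\le kr$. In this proof $\beta$ denotes $M$ times the function of Lemma 2, and

$$I(u):=\int_u^\infty[\beta(s)+\beta(s-1)]\,ds.$$

Thus $\beta=M$ on $[-1,0)$ and $\beta(0)\le kr$. By (5), $\theta I(u)<\beta(u)$ for all $u\ge0$. On each interval $[n,n+1]$ the function $\beta-\theta I$ has a positive minimum and $\beta$ is uniformly continuous. Hence there are points $0=u_0<u_1<\cdots$, tending to infinity, with $\theta I(u_j)<\beta(u_{j+1})$.

Choose $\alpha_j$ and $\gamma_j$ so that

$$\sigma I(u_j)<\alpha_j,\qquad k\alpha_j<\gamma_j<\beta(u_{j+1}).$$

Then $\alpha_0<r$ and $\gamma_j\to0$. Put

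$$m_j:=I(u_j)-I(u_{j+1}),\qquad\rho_j:=\sigma m_j+2^{-j-1}\min_{i\le j}\,[\alpha_i-\sigma I(u_i)].$$

These numbers satisfy

$$\rho_j>\sigma m_j,\qquad\sum_{i\ge j}\rho_i\le\alpha_j.\tag{10}$$

For a finite or infinite sequence $q=(q_0,q_1,\ldots)$ in $Z$, let $\hat q$ be the step function equal to $0$ on $[-1,0)$ and to $q_i$ on $[u_i,u_{i+1})$. Set

$$v_j(q):=\int_{u_j-1}^{u_j}\hat q(s)\,ds.$$

This is a continuous function of $q_0,\ldots,q_{j-1}$, and $v_0=0$. We shall regard a function of the first $j$ terms of a sequence as being defined on longer sequences as well.

*Construction of the polytopes.* We define inductively compact sets $P_j\subset Z^j$ containing the zero sequence, and continuous functions $x_j:P_j\to K$ with $\|x_j\|_\infty\le\sum_{i<j}\rho_i$. Let $P_0$ consist of the empty sequence, and let $x_0:=0$.

Given $P_j$ and $x_j$, put

$$\Omega_j:=\{x\in K_r\mid d(x,x_j(P_j))\le\alpha_j\}.$$

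Since $x_j(P_j)$ is compact, $\chi(F(\Omega_j))\le k\alpha_j<\gamma_j$. There is thus a polytope $Q_j\subset Z$, which we may take to contain $0$, such that

$$d(z,Q_j)\le\gamma_j\qquad(z\in F(\Omega_j)).\tag{11}$$

Let

$$P_{j+1}:=\{q\in P_j\times Q_j\mid\|v_{j+1}(q)-v_j(q)\|\le m_j\}.$$

By (10), Lemma 1 applies on $P_{j+1}$ to the functions $x_j$ and $v_{j+1}-v_j$, with $\rho=\rho_j$. It provides a continuous $h_j:P_{j+1}\to K$ with $\|h_j\|_\infty\le\rho_j$ such that, for $x_{j+1}:=x_j+h_j$,

$$v_{j+1}(q)-v_j(q)+g(x_{j+1}(q))-g(x_j(q))\in Th_j(q)\qquad(q\in P_{j+1}).\tag{12}$$

This finishes the induction.

*A compact invariant set.* The set

$$C:=\{z\in Z\mid\|z\|\le M,\ \ d(z,Q_j)\le\gamma_j\text{ for all }j\}$$

is closed and convex and contains $0$. It is totally bounded because $\gamma_j\to0$, so it is compact. For each $j$, finitely many open balls of radius $\beta(u_{j+1})$ with centers in $Q_j$ cover $C$. Averaging the centers by a subordinate partition of unity gives a continuous $\pi_j:C\to Q_j$ with $\|\pi_j(z)-z\|\le\beta(u_{j+1})$.

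Let $z\in C$ and $q:=(\pi_0(z),\pi_1(z),\ldots)$. Then $\|\hat q(s)-z\|\le\beta(s)$ for every $s\ge-1$. It follows that $v_j(q)\to z$, and that

$$\|v_{j+1}(q)-v_j(q)\|=\left\|\int_{u_j}^{u_{j+1}}[\hat q(s)-\hat q(s-1)]\,ds\right\|\le m_j.$$

So, for each $j$, the first $j$ terms of $q$ form a point of $P_j$, and we can define

$$\xi(z):=\sum_{j=0}^\infty h_j(q).$$

The series converges uniformly on $C$, and hence $\xi$ is continuous. By (10), $\|\xi(z)-x_j(q)\|\le\alpha_j$ for all $j$. In particular, $\|\xi(z)\|<r$.

The left side of (12) has norm at most $m_j+\ell\rho_j$, so these vectors are summable in $Z$. Because $T$ is series closed, their sum lies in $T\xi(z)$. Thus $\xi(z)\in K_r$, and on evaluating the telescoping sum we obtain

$$z+g(\xi(z))\in T\xi(z)\qquad(z\in C).\tag{13}$$

We have also shown that $\xi(z)\in\Omega_j$ for every $j$. By (11), therefore, $F\xi(z)\subset C$.

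An upper semicontinuous mapping of a nonempty compact convex set in a Banach space into itself, with nonempty closed convex values, has a fixed point [9]. Hence $z\in F\xi(z)$ for some $z\in C$. By (13), the point $x:=\xi(z)$ has the required property.

We can now prove the main result.

**Theorem 2.** *Let $T$ and $\Delta$ be convex processes from a Banach space $X$ into a normed space $Y$. Put $K:=\operatorname{dom}T$, $R:=\operatorname{range}T$ and $\tau:=\|T^{-1}\|$. Assume either that* (R) *holds, or that $T$ is closed, $\tau<\infty$ and $\Delta=0$.*

*Let $Z$ be a complete linear subspace contained in $R$. Let $g:K\to Z$ be Lipschitzian with constant $\ell$, with $g(0)=0$. Let $F$ be a $k$-set-Lipschitzian mapping from $K$ into $Z$ with $|Fx|\le\delta\|x\|+\delta_0$, where $\delta,\delta_0\ge0$. Suppose that $\tau(\|\Delta\|+\ell)<1$ and that*

$$\theta:=\frac{\tau k}{1-\tau(\|\Delta\|+\ell)}\le\kappa,\qquad\tau\,[\,\|\Delta\|+\ell+c(\theta)\delta\,]<1.\tag{14}$$

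*Then the mapping $S:=T-\Delta-g-F$ satisfies the following.*

(a) $R\subset\operatorname{range}S$.

(b) *For every $y\in R$,*

$$d(0,S^{-1}y)\le\frac{\tau\,[\,\|y\|+c(\theta)\delta_0\,]}{1-\tau\,[\,\|\Delta\|+\ell+c(\theta)\delta\,]}.\tag{15}$$

**Proof.** The process $T_1:=T-\Delta$ has domain $K$. Under either assumption it is series closed, by the remarks in §2. Put $\tau_1:=\tau/(1-\tau\|\Delta\|)$. Then $d(0,T_1^{-1}y)\le\tau_1\|y\|$ for $y\in R$: under the first assumption this is (1), and under the second it follows from the definition of $\tau$. Thus $T_1$, $\tau_1$ and $\ell$ satisfy (H), with

$$\sigma=\frac{\tau}{1-\tau(\|\Delta\|+\ell)}=(1+\sigma\ell)\tau_1.$$

Writing $c:=c(\theta)$, we can restate (14) as $\theta=\sigma k\le\kappa$ and $c\sigma\delta<1$.

Fix $y\in R$ and $\epsilon>0$, and choose $x'\in T_1^{-1}y$ with $\|x'\|\le\tau_1\|y\|+\epsilon$. Apply Lemma 1 on a one-point space, with $x=x'$, $z=g(x')$ and $r$ large. We obtain $h\in K$ with $g(x'+h)\in T_1h$ and $\|h\|\le\sigma\ell\|x'\|+\epsilon$. The point $x_0:=x'+h$ then satisfies

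$$y+g(x_0)\in T_1x_0,\qquad\|x_0\|\le\sigma\|y\|+(2+\sigma\ell)\epsilon.\tag{16}$$

Now put

$$r:=\frac{c\sigma(\delta\|x_0\|+\delta_0)}{1-c\sigma\delta}+\epsilon,\qquad M:=\delta(\|x_0\|+r)+\delta_0.$$

Then $c\sigma M<r$, so Theorem 1 applies to $T_1$, $g(x_0+\cdot)-g(x_0)$ and $F(x_0+\cdot)$. It gives $x\in K_r$ and $z\in F(x_0+x)$ with

$$z+g(x_0+x)-g(x_0)\in T_1x.$$

Adding this to the inclusion in (16), we find that $y\in S(x_0+x)$. This proves (a). Moreover,

$$\|x_0+x\|\le\|x_0\|+r=\frac{\|x_0\|+c\sigma\delta_0}{1-c\sigma\delta}+\epsilon.$$

Letting $\epsilon\downarrow0$ and using (16), we obtain $d(0,S^{-1}y)\le\sigma(\|y\|+c\delta_0)/(1-c\sigma\delta)$, which is (15).

With $Z=\{0\}$ and $\ell=k=\delta=\delta_0=0$, the theorem reduces to Robinson's, which was used in the proof to handle $\Delta$. If $T$ is closed and onto a Banach space $Y$, then $\tau$ is finite by his open mapping theorem, and the choice $Z=Y$ gives (2).

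By analogy with (R), one might hope to assume only that $F(K)\subset R$. This is not enough, even when $Y$ is finite-dimensional. Let $X=l_1([0,2\pi))\times\mathbf R$ and $Y=\mathbf R^3\times\mathbf R$, and write $p_\omega:=(1,\cos\omega,\sin\omega)$. Define

$$T(a,t):=\Big\{\Big(\sum_\omega a(\omega)p_\omega,\ t\Big)\Big\}\quad\text{for }a\ge0,$$

and $T(a,t):=\varnothing$ otherwise. This process is closed, and its inverse is normed.

Given $\epsilon>0$, the multiples $\epsilon\mathbf 1_\omega$ of the unit vectors form a closed discrete set. There is therefore a continuous real function $\psi$ on $l_1([0,2\pi))$ with $\psi(\epsilon\mathbf 1_\omega)=\omega+\pi$. The mapping $f(a,t):=(\epsilon|t|p_{\psi(a)},0)$ takes values in $R$, and it has $k=0$ and $\delta=O(\epsilon)$.

If $(0,1)\in(T-f)(a,t)$, then $\sum a(\omega)=\epsilon$ and $\sum a(\omega)[1-\cos(\omega-\psi(a))]=0$. This forces $a=\epsilon\mathbf 1_\omega$ with $\omega\equiv\psi(a)\pmod{2\pi}$, contrary to the choice of $\psi$. So conclusion (a) fails.

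**5. Sharpness of the bounds.** The numbers $\kappa$ and $c$ entered through the particular averaging used in §4. In this section we show that they cannot be improved.

**Theorem 3.** *There exist a Banach space $Y$, a continuous linear operator $A$ from $X=l_1$ onto $Y$ with $\|A\|=\|A^{-1}\|=1$, and a unit vector $y\in Y$ with the following property. For all $k>0$ and $\delta>0$ there is a single-valued, continuous, positively homogeneous, $k$-set-Lipschitzian mapping $f:X\to Y$, with $\|f(x)\|\le\delta\|x\|$, such that:*

(a) *If $k>\kappa$, the equation $Ax-f(x)=y$ has no solution.*

(b) *If $k\le\kappa$ and $c(k)\delta\ge1$, the equation has no solution.*

(c) *If $k\le\kappa$ and $c(k)\delta<1$, then $d(0,(A-f)^{-1}y)=1/(1-c(k)\delta)$.*

**Proof.** We use a space of the type introduced by Arens and Eells [1], built over a weighted graph.

*The operator.* A *node* is a finite sequence of integers $\nu=(i_1,\ldots,i_n)$ with $1\le i_t\le t+1$. Its length $n$ is denoted by $|\nu|$, and the empty sequence $\varnothing$ is allowed. Put $r(\nu):=i_n/n$ for $n\ge1$, and $r(\varnothing):=1$. Let $E$ be the countable set of pairs $(\mu,\nu)$ in which $\mu$ is a proper initial segment of $\nu$.

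Call a real function $H$ on the nodes *admissible* if $H(\varnothing)=0$ and

$$\nabla H(\mu,\nu):=\frac{H(\nu)-H(\mu)}{r(\mu)+r(\nu)}$$

is bounded on $E$. Let $Y_0$ be the quotient of $l_1(E)$ by the closed subspace annihilated by all these $\nabla H$, and let $J$ be the quotient map. The formula

$$\langle H,J\zeta\rangle:=\sum_{(\mu,\nu)\in E}\zeta(\mu,\nu)\,\nabla H(\mu,\nu)$$

defines continuous linear functionals on $Y_0$, and they separate its points.

Put $[\varnothing]:=0$, and $[\nu]:=(1+r(\nu))J\mathbf 1_{(\varnothing,\nu)}$ for $\nu\ne\varnothing$. Then $\langle H,[\nu]\rangle=H(\nu)$. Consequently $[\nu]-[\mu]=(r(\mu)+r(\nu))J\mathbf 1_{(\mu,\nu)}$, and

$$\|[\nu]-[\mu]\|\le r(\mu)+r(\nu)\qquad((\mu,\nu)\in E).\tag{17}$$

Let $X:=\mathbf R\times l_1(E)$ and $Y:=\mathbf R\times Y_0$, each with the sum norm. Define $A(s,\zeta):=(s,J\zeta)$ and $y:=(1,0)$. Then $X$ is isometric to $l_1$, and $\|A\|=\|A^{-1}\|=1$.

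*The perturbation.* For $t\ge1$, the functions

$$\phi_{t,i}(s):=\max\{0,\,1-|ts+1-i|\},\qquad1\le i\le t+1,$$

form a partition of unity on $[0,1]$, and

$$\phi_{t,i}(s)>0\quad\text{implies}\quad s<i/t<s+2/t.\tag{18}$$

For a sequence $b=(b_1,b_2,\ldots)$ in $[0,1]$ that is nonincreasing and tends to zero, put

$$\Phi_n(b):=\sum_{\nu=(i_1,\ldots,i_n)}\ \prod_{t=1}^n\phi_{t,i_t}(b_t)\,[\nu].$$

For $m<n$, the difference $\Phi_n(b)-\Phi_m(b)$ is the same convex combination of the vectors $[\nu]-[(i_1,\ldots,i_m)]$. By (17) and (18), its norm is at most $b_m+2/m+b_n+2/n$ if $m\ge1$. Similarly, $\|\Phi_n(b)\|\le1+b_n+2/n$. Hence $\Phi(b):=\lim\Phi_n(b)$ exists, and

$$\|\Phi(b)\|\le1,\qquad\|\Phi(b)-\Phi_m(b)\|\le b_m+2/m.\tag{19}$$

If $b^j\to b$ coordinatewise, then (19) gives $\limsup_j\|\Phi(b^j)-\Phi(b)\|\le2b_m+4/m$ for every $m$. Thus $\Phi(b^j)\to\Phi(b)$.

For $\zeta\in l_1(E)$, let $a_t(\zeta)$ be the sum of $|\zeta(\mu,\nu)|$ over the pairs with $|\nu|\ge t$. The seminorms $a_t$ decrease pointwise to zero, and $a_1(\zeta)=\|\zeta\|$. Set $f(0):=0$, and for $x=(s,\zeta)\ne0$ set

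$$b_t(x):=\min\left\{1,\frac{k\,a_t(\zeta)}{\delta\|x\|}\right\},\qquad f(x):=\big(0,\ \delta\|x\|\,\Phi(b(x))\big).$$

Then $f$ is continuous and positively homogeneous, and $\|f(x)\|\le\delta\|x\|$.

Suppose that $\Omega\subset X$ is covered by finitely many balls of radius $\rho$, with centers $(s^i,\zeta^i)$. By (19), each point of $f(\Omega)$ lies within

$$k\big(\rho+\max_ia_m(\zeta^i)\big)+2\delta|\Omega|/m$$

of a fixed bounded subset of the finite-dimensional space spanned by the vectors $(0,[\nu])$ with $|\nu|=m$. Letting $m\to\infty$, we get $\chi(f(\Omega))\le k\rho$. So $f$ is $k$-set-Lipschitzian.

*The lower estimate.* Suppose that $Ax-f(x)=y$. The first coordinate of $x$ is then $1$, so we may write $x=(1,\delta\|x\|\zeta)$. With $a_t:=a_t(\zeta)$ and $b:=b(x)$, we have

$$\|x\|=1+\delta\|x\|\,\|\zeta\|,\qquad J\zeta=\Phi(b),\qquad b_t=\min\{1,ka_t\}.\tag{20}$$

Put $b_0:=1$. We shall estimate $\|\zeta\|$ by means of a suitable admissible function.

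Fix $\theta\in(0,\kappa)$ and $L\ge1$, and let $w$ and $W$ be as in Lemma 3. On $[0,1]$ define

$$w_L(s):=\min\{w(s),L\},\qquad h_L(s):=\int_s^1\min\{e^\lambda w(t),L\}\,dt,$$

with $w_L(0):=L$. By (7) and the trivial bound $h_L(s')-h_L(s)\le L(s-s')$,

$$0\le h_L(s')-h_L(s)\le(s+s')\,w_L(s')\qquad(0\le s'\le s\le1).\tag{21}$$

Call a node $(i_1,\ldots,i_n)$ *good* if $i_t/t\ge b_t$ for all $t\le n$, and *bad* otherwise. Initial segments of good nodes are good, and every good node satisfies $r(\nu)\ge b_{|\nu|}$. If $n$ is the length of the longest good initial segment of $\nu$, put

$$H(\nu):=\begin{cases}h_L(b_n)&\text{if }\nu\text{ is good (so that }n=|\nu|),\\ h_L(b_n)-b_nw_L(b_n)&\text{if }\nu\text{ is bad.}\end{cases}$$

Then $H(\varnothing)=0$. We claim that

$$|\nabla H(\mu,\nu)|\le w_L(b_{|\nu|})\qquad((\mu,\nu)\in E).\tag{22}$$

If both nodes are good, this follows from (21). If both are bad, they have the same longest good initial segment, and $H(\mu)=H(\nu)$. In the remaining case $\mu$ is good, $\nu$ is bad, and $m:=|\mu|\le n<|\nu|$. By (21),

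$$-b_nw_L(b_n)\le H(\nu)-H(\mu)\le b_mw_L(b_n).$$

Since $b_n\le b_m\le r(\mu)$ and $w_L(b_n)\le w_L(b_{|\nu|})$, the claim follows. In particular, $H$ is admissible.

By (18), only good nodes have positive weight in $\Phi_n(b)$. Hence $\langle H,\Phi(b)\rangle=\lim h_L(b_n)=h_L(0)$. Using (20) and (22), and summing by parts, we obtain

$$h_L(0)\le\sum_{t\ge1}w_L(b_t)(a_t-a_{t+1})=\|\zeta\|+\sum_{t\ge1}[w_L(b_t)-w_L(b_{t-1})]\,a_t.$$

A term of the last sum can be nonzero only if $b_t<1$, and then $a_t=b_t/k$. That sum therefore equals

$$\frac1k\int_0^1\sum_{t\ge1:\ b_t>s}[w_L(b_t)-w_L(b_{t-1})]\,ds.$$

For $s>0$ the inner sum is finite and telescopes to a number not exceeding $w(s)-1$. Thus $h_L(0)\le\|\zeta\|+W/k$.

As $L\to\infty$, $h_L(0)$ increases to $e^\lambda(1+W)$, which by (8) equals $c+W/\theta$. We conclude that

$$\|\zeta\|\ge c+W\left(\frac1\theta-\frac1k\right)=c+(e^\lambda-c)\,\frac{1-\theta/k}{1-\theta e^\lambda}\qquad(0<\theta<\kappa),\tag{23}$$

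where $c=c(\theta)$ and $\lambda=\lambda(\theta)$.

If $k>\kappa$, let $\theta\uparrow\kappa$. Then $1-\theta e^\lambda\downarrow0$, while $e^\lambda-c$ and $1-\theta/k$ have positive limits. The right side of (23) tends to infinity, which is impossible. This proves (a).

If $k\le\kappa$, then (23) gives $\|\zeta\|\ge c(\theta)$ for every $\theta\in(0,k)$, and hence $\|\zeta\|\ge c(k)$. By (20), $\|x\|\ge1+c(k)\delta\|x\|$. This proves (b) and the lower bound in (c). The upper bound in (c) is given by Theorem 2, and the proof is finished.

In particular, if $\kappa<k<1$, a perturbation with factor $k$ and arbitrarily small norm can destroy the surjectivity of $A$, although $\|A^{-1}\|=1$.

The example also covers the other parameters of Theorem 2. Let $\tau,k,\delta>0$ and $a,\ell\ge0$ be given, with $1/\sigma:=1/\tau-a-\ell>0$. Take $T=A/\tau$, $\Delta=aA$, $g=\ell A$ and $F=f/\sigma$, where $f$ is constructed for the pair $(\sigma k,\sigma\delta)$. Then $S=(A-f)/\sigma$. So $S$ is not onto if (14) fails, and if (14) holds then (15), with $\delta_0=0$, is an equality at $y$.

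The number $1+1/\kappa=4.591\ldots$ is the value of the randomized linear search game ([3], [17]). The reason for the coincidence is visible in (17): passing between two approximations costs the sum of their errors, just as passing between two turning points of a search costs the sum of their distances from the origin. Trade-offs and delay equations related to those of §3 occur in recent work on online bidding ([7], [18]).

**6. Stability of nonlinear systems.** In this last section we remove the homogeneity of $T$ and apply the result to systems of inequalities and equations. Closed unit balls are denoted by $B_X$ and $B_Y$.

**Theorem 4.** *Let $X$ and $Y$ be Banach spaces, and let $G$ be a set-valued mapping from $X$ into $Y$ with closed convex graph. Suppose that $0\in G0$ and $G(rB_X)\supset\eta B_Y$, where $r,\eta>0$, and put $D:=rB_X\cap\operatorname{dom}G$. Let $g:D\to Y$ be Lipschitzian with constant $\ell<\eta/r$, with $g(0)=0$. Let $F$ be a $k$-set-Lipschitzian mapping from $D$ into $Y$ with $|Fx|\le M$. If*

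$$\theta:=\frac{rk}{\eta-r\ell}\le\kappa\qquad\text{and}\qquad c(\theta)M<\eta-r\ell,$$

*then the inclusion $0\in Gx-g(x)-Fx$ has solutions in $D$, and the infimum of their norms is at most $c(\theta)rM/(\eta-r\ell)$.*

**Proof.** Let $\Gamma$ be the intersection of the graph of $G$ with $rB_X\times\eta B_Y$. Give $X\times\mathbf R$ the norm $\max\{\|x\|,r|t|\}$, and define $T$ by requiring that $y\in T(x,t)$ exactly when $t\ge0$ and $(x,y)\in t\Gamma$. As $\Gamma$ is closed, bounded and convex, $T$ is a closed convex process. Taking $t=\|y\|/\eta$ shows that $T$ is onto, with $\|T^{-1}\|\le r/\eta$. Thus (H) holds with $Z=Y$ and $\sigma=r/(\eta-r\ell)$.

If $(x,t)\in\operatorname{dom}T$ has norm at most $r$, then $t\le1$. Since $0\in\Gamma$, it follows that $x\in D$ and $T(x,t)\subset Gx$. The projection $(x,t)\mapsto x$ increases neither distances nor $\chi$. We may therefore compose $g$ and $F$ with it and apply Theorem 1 with any radius $r'$ such that $c(\theta)\sigma M<r'\le r$. This gives a solution of norm at most $r'$, and the theorem follows.

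Now let $C\subset X$ be a closed convex set and $Q\subset Y$ a closed convex cone. Let $\varphi:X\to Y$ be continuously Fréchet differentiable near a solution $\bar x$ of

$$\varphi(x)\in-Q,\qquad x\in C.$$

Put $Gx:=\varphi(\bar x)+\varphi'(\bar x)x+Q$ for $x\in C-\bar x$, and $Gx:=\varnothing$ otherwise. Assume Robinson's regularity condition [22], namely that $0$ is interior to the range of $G$. The Robinson–Ursescu theorem ([21], [25]) then provides $r,\eta>0$ with $G(rB_X)\supset\eta B_Y$.

**Corollary.** *In this situation, let $0\le k<\kappa\eta/r$ and $\epsilon>0$. There are a neighborhood $U$ of $\bar x$ and a number $M_0>0$ with the following property. If $f:C\cap U\to Y$ is $k$-set-Lipschitzian and $\|f(x)\|\le M<M_0$ on $C\cap U$, then the system*

$$\varphi(x)+f(x)\in-Q,\qquad x\in C\cap U,$$

*is solvable, and the distance from $\bar x$ to its solution set is at most $[c(rk/\eta)+\epsilon]\,rM/\eta$.*

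**Proof.** Choose $\ell\in(0,\eta/r)$ so small that $\theta:=rk/(\eta-r\ell)\le\kappa$ and

$$\frac{c(\theta)}{\eta-r\ell}\le\frac{c(rk/\eta)+\epsilon}{\eta}.$$

For some $t\in(0,1]$, the function $g(x):=\varphi(\bar x)+\varphi'(\bar x)x-\varphi(\bar x+x)$ is Lipschitzian with constant $\ell$ on $trB_X$. By convexity, $G(trB_X)\supset t\eta B_Y$. Put $U:=\bar x+trB_X$ and $M_0:=t(\eta-r\ell)/c(\theta)$. The conclusion follows from Theorem 4, applied with $tr$, $t\eta$ and $Fx:=\{-f(\bar x+x)\}$.

Compared with the stability theorem in [22], the corollary requires no differentiability of the perturbation. Compared with the results in [2], it does not require the perturbation to be compact.

The sharpness proved in §5 refers to the Hausdorff measure of noncompactness and to the class of all Banach spaces. The Kuratowski measure lies between $\chi$ and $2\chi$, so Theorems 1, 2 and 4 apply to it with $k$ doubled, but we do not claim that the resulting constants are optimal. We have also not determined the best constants for particular target spaces, such as Hilbert space.

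## REFERENCES

1. R. F. Arens and J. Eells, Jr., *On embedding uniform and topological spaces*, Pacific J. Math. 6 (1956), 397–403.

2. A. V. Arutyunov and S. E. Zhukovskiy, *Stable solvability of nonlinear equations under completely continuous perturbations*, Trudy Mat. Inst. Steklova 312 (2021), 7–21.

3. A. Beck and D. J. Newman, *Yet more on the linear search problem*, Israel J. Math. 8 (1970), 419–429.

4. J. Bergh and J. Löfström, *Interpolation spaces. An introduction*, Springer, Berlin, 1976.

5. A. Calamai, M. Furi and A. Vignoli, *A new spectrum for nonlinear operators in Banach spaces*, arXiv:1005.1819.

6. G. Darbo, *Punti uniti in trasformazioni a codominio non compatto*, Rend. Sem. Mat. Univ. Padova 24 (1955), 84–92.

7. M. Degryse, I. Saakour, C. Dürr and S. Angelopoulos, *The Pareto frontier of randomized learning-augmented online bidding*, arXiv:2605.06106.

8. A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc. 355 (2003), 493–517.

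9. K. Fan, *Fixed-point and minimax theorems in locally convex topological linear spaces*, Proc. Nat. Acad. Sci. U.S.A. 38 (1952), 121–126.

10. M. Furi, M. Martelli and A. Vignoli, *Contributions to the spectral theory for nonlinear operators in Banach spaces*, Ann. Mat. Pura Appl. 118 (1978), 229–294.

11. B. D. Gel'man, *On a class of operator equations*, Math. Notes 70 (2001), 494–501.

12. ———, *The solution set of a class of equations with surjective operators*, Funct. Anal. Appl. 49 (2015), 60–63.

13. G. Godefroy and N. J. Kalton, *Lipschitz-free Banach spaces*, Studia Math. 159 (2003), 121–141.

14. A. D. Ioffe, *Metric regularity. Theory and applications: a survey*, arXiv:1505.07920.

15. G. J. O. Jameson, *Convex series*, Proc. Cambridge Philos. Soc. 72 (1972), 37–47.

16. M. de Jeu and M. Messerschmidt, *A strong open mapping theorem for surjections from cones onto Banach spaces*, Adv. Math. 259 (2014), 43–66.

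17. M.-Y. Kao, J. H. Reif and S. R. Tate, *Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem*, Inform. and Comput. 131 (1996), 63–79.

18. Lee et al., *Optimal learning-augmented algorithm for online bidding*, preprint, 2026.

19. A. S. Lewis, *Ill-conditioned convex processes and conic linear systems*, Math. Oper. Res. 24 (1999), 829–834.

20. S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc. 174 (1972), 127–140.

21. ———, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976), 130–143.

22. ———, *Stability theory for systems of inequalities. II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. 13 (1976), 497–513.

23. R. T. Rockafellar, *Monotone processes of convex and concave type*, Mem. Amer. Math. Soc. No. 77 (1967).

24. B. N. Sadovskii, *A fixed-point principle*, Funct. Anal. Appl. 1 (1967), 151–153.

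25. C. Ursescu, *Multifunctions with convex closed graph*, Czechoslovak Math. J. 25 (1975), 438–441.
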